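# Boundary-Driven Likelihood in Low-Rank SPDE State-Space Models: A Four-Thirds Law and the Critical Collar Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what maximum likelihood estimates in the multivariate low-rank state-space model of Rodeschini et al. (2025) when its boundary correction is applied. The correction takes a principal submatrix of a finite element precision matrix, which ties the latent field to zero just outside the study region. We let $m$ noisy observations per variable fill a fixed planar region and retain the mesh vertices in a collar of width $b$ around it. For $b\ll m^{-1/3}$, which includes the original rule, the estimated microergodic covariance matrix diverges at rate $m^{1/3}$. Its rescaled limit depends only on the signal along the boundary curve, and for independent replicates it is a multiple of the $4/3$ power of the boundary Gram matrix. For $m^{-1/3}\ll b\ll m^{-1/6}$ the power becomes $2/3$. The estimator is consistent if and only if $m^{1/6}b\to\infty$. We derive the resulting biases in cross-correlation and temporal persistence, and show that prediction deteriorates throughout the interior. The results hold for unstructured meshes, heterotopic sites and jointly estimated covariance parameters, and they extend to Dirichlet conditions.

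## 1 Introduction

Environmental networks record several variables over time, often at different sites for each variable. A common description of such data uses a few latent Gaussian fields, autoregressive in time and mixed by a loading matrix. The Stochastic Partial Differential Equation (SPDE) approach of Lindgren et al. (2011) makes these models tractable by replacing each Matérn field with a Markov random field on a triangular mesh.

Any such construction needs a rule for the edge of the mesh. In the Low-Rank State-Space Model (LR-SSM) of Rodeschini et al. (2025, Section 3.2.1), the precision matrix is assembled on an enlarged mesh, and the rows and columns of the added vertices are then deleted. This keeps the state small and the precision sparse. It also amounts to conditioning on the field being zero at the deleted vertices (Rue and Held, 2005). The later software of Rodeschini et al. (2026) integrates those vertices out instead, and our results do not concern that variant. The original rule raises a question that applies equally to Dirichlet conditions. If the fitted field is tied to zero near the data, what does the likelihood estimate, and how far away must the zeros be?

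Three strands of work bear on this question. The first measures the effect of a boundary on the covariance function (Daon and Stadler, 2018; Khristenko et al., 2019), and supports the usual buffer of one or two correlation ranges. Raket (2026) classifies and estimates boundary conditions on an interval. Discrete bilaplacians with zero exterior values are known to converge to a clamped plate (Eymard et al., 2011; Cipriani et al., 2019).

The second strand concerns likelihood theory. On a fixed planar domain only a microergodic combination of variance and range can be learned (Zhang, 2004). Its estimation under measurement error is treated by Tang et al. (2021) and, in much greater generality, by Castruccio (2026), in both cases for stationary fitted models. Guinness (2022) and Sanz-Alonso and Yang (2022) study the statistical effect of mesh resolution. On growing lattices, edge effects cause a bias that can spoil a central limit theorem but tends to zero (Guyon, 1982; Dahlhaus and Künsch, 1987).

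The third strand is closest to our mechanism. Violated boundary conditions can dominate the error of a smoothing spline (Rice and Rosenblatt, 1983). In the white noise sequence model, marginal likelihood inflates the scale of a Gaussian prior when the signal is rough relative to that prior (Szabó et al., 2013). That balance suggests the exponent $1/3$ below for a single scale parameter and no collar.

In this paper we identify the limit of the global maximiser of the finite element likelihood, with its constants, in every regime of shrinking collar widths. To our knowledge, the matrix limit laws, the reversal of the correlation bias and the consistency threshold are new.

Section 2 sets out the model and the main theorems. Section 3 draws their consequences for individual parameters, and Section 4 concludes. All proofs are in the Appendix.

## 2 State-Space Framework

Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary, and fix $p\ge q\ge1$ and $T\ge1$. The data follow

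$$y(s,t)=W^0z(s,t)+\zeta(s,t),\qquad z_j(s,t)=f_j^0z_j(s,t-1)+\eta_j(s,t),$$

for $t=1,\dots,T$. The $p\times q$ matrix $W^0$ has rank $q$, and $z$ is stationary in time. The innovations $\eta_j(\cdot,t)$ are independent centred Matérn fields with unit variance, smoothness one and scale parameter $\kappa_j^0$. For scale $\kappa$, the spectral density with respect to $d\omega/(2\pi)^2$ is $4\pi\kappa^2(\kappa^2+|\omega|^2)^{-2}$.

The errors $\zeta_i(s,t)$ are independent centred Gaussian variables. We choose units so that $|\Omega|=1$ and each true error variance is one, although these variances are estimated. Variable $i$ is observed at all times on its own set $\mathcal S_i\subset\Omega$ of $m$ sites.

Let $u(s)\in\mathbb R^{pT}$ stack the signal $W^0z(s,t)$ over variables and times. Write $\Gamma(f)$ for the $T\times T$ matrix with entries $f^{|t-t'|}/(1-f^2)$. For a parameter $\Pi=(\sigma^2,f,W,\kappa)$, where $W$ has columns $w_j$, define

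$$\Theta(\Pi)=\sum_{j=1}^q4\pi\kappa_j^2\,w_jw_j'\otimes\Gamma(f_j).$$

We call $\Theta$ the microergodic matrix, because the spectral density of $u$ behaves like $\Theta^0|\omega|^{-4}$ at high frequencies. We also need the random boundary Gram matrix

$$B=\int_{\partial\Omega}u(s)u(s)'\,ds .$$

### 2.1 Low-Rank Model with a Collar

Triangulate a fixed convex polygon $\Omega^*$ whose interior contains $\overline\Omega$. Let $h$ be the longest edge, $\psi_i$ the piecewise linear basis functions, $\tilde C$ the lumped mass matrix and $G$ the stiffness matrix. The set $\mathcal I$ of retained vertices contains every vertex within distance $b\ge0$ of $\Omega$, and none farther than $b+h$. The rank is $R=|\mathcal I|$.

The fitted model is also stationary in time. It replaces each innovation by a combination of $\{\psi_i:i\in\mathcal I\}$ whose coefficients have precision

$$Q_\kappa=\frac1{4\pi\kappa^2}\big(K_\kappa\tilde C^{-1}K_\kappa\big)[\mathcal I,\mathcal I],\qquad K_\kappa=\kappa^2\tilde C+G. \tag{1}$$

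The scalar factor is the usual variance normalisation and can be absorbed into $W$. The rule of Rodeschini et al. (2025) corresponds to $b=0$. Only triangles touching a retained vertex or one of its neighbours enter (1), so enlarging $\Omega^*$ has no effect.

Let $\hat\Pi$ be a measurable global maximiser of the Gaussian likelihood over

$$\sigma_i^2\in[\sigma_-^2,\sigma_+^2],\qquad f\in\mathcal F,\qquad \|W\|\le m,\qquad m^{-1}\le\kappa_j\le m,$$

and put $\hat\Theta=\Theta(\hat\Pi)$. Here $0<\sigma_-\le1\le\sigma_+$ are fixed, and $\mathcal F\subset(-1,1)^q$ is compact and contains $f^0$.

### 2.2 Limit Laws, Consistency, and Prediction Bounds

We let $m\to\infty$ under two assumptions.

**Assumption 1.** For each variable, $\Omega$ can be partitioned into $m$ cells of area $1/m$, one for each site, so that each cell lies within distance $r=O(m^{-1/2}\log m)$ of its site.

Independent uniform sites satisfy this almost surely (García Trillos and Slepčev, 2015). No relation between the $p$ networks is required.

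**Assumption 2.** The meshes are quasi-uniform, with angles bounded away from zero. Moreover, $m^{-1/2}=O(h)$, $h=o(m^{-1/3})$ and $b\to0$.

The conditions on $h$ say that $m^{2/3}\ll R\lesssim m$, which covers every fixed reduction ratio $R/m$.

Define the closed cone

$$\mathcal C=\Big\{\sum_{j=1}^qv_jv_j'\otimes\Gamma(f_j):v_j\in\mathbb R^p,\ f\in\mathcal F\Big\}.$$

Let $\mathcal C^0$ consist of its elements with the same range as $\Theta^0$. Almost surely this is also the range of $B$, and matrix powers are taken on it. Put

$$\gamma(x)=\frac{12}{(x+\sqrt2)^3+4\sqrt2},\qquad\text{so that }\gamma(0)=\sqrt2 .$$

There are three regimes, each with a frequency scale $a$ and a function $\mathcal B$ on $\mathcal C^0$.

| Regime | Collar | $a$ | $\mathcal B(M)$ |
|---|---|---|---|
| I | $m^{1/3}b\to c\in[0,\infty)$ | $m^{1/3}$ | $\operatorname{tr}\{BM^{-1/4}\gamma(cM^{1/4})\}$ |
| II | $m^{-1/3}\ll b\ll m^{-1/6}$ | $m^{1/6}b^{-1/2}$ | $12\operatorname{tr}(BM^{-1})$ |
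| III | $m^{1/6}b\to c\in(0,\infty]$ | $m^{1/4}$ | $12c^{-3}\operatorname{tr}(BM^{-1})+\frac18\operatorname{tr}(\Theta^0M^{-1/2})$ |

**Theorem 1 (Limit of the Estimator).** *Let Assumptions 1–2 hold. In each regime, the set $\mathcal M$ of minimisers of*

$$\mathcal L(M)=\tfrac18\operatorname{tr}M^{1/2}+\mathcal B(M),\qquad M\in\mathcal C^0,$$

*is almost surely non-empty and compact. In probability,*

$$\operatorname{dist}\big(ma^{-4}\hat\Theta,\ \mathcal M\big)\to0\qquad\text{and}\qquad\hat\sigma_i^2\to1 .$$

The proof is in Appendix E. In regimes I and II the limit depends on the signal only through $B$. It is therefore determined by a curve of area zero, although the sites fill the whole region.

The rates come from a simple balance. A fitted model that resolves frequencies up to $a$ pays a determinant cost of order $a^2$. Without a collar it misses the signal in a strip of width $1/a$, at a cost of order $m/a$. These agree at $a=m^{1/3}$, where both exceed the order $m^{1/2}$ of the information in the interior.

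**Theorem 2 (Critical Collar Width).** *Under Assumptions 1–2, $\|\hat\Theta\|$ has exact order $1+m^{1/3}/(1+m^{2/3}b^2)$ in probability. Furthermore, $\hat\Theta\to\Theta^0$ in probability if and only if $m^{1/6}b\to\infty$.*

Theorem 4 of Rodeschini et al. (2025) states an $O(h)$ bias for the marginal law of the untruncated Galerkin field. Theorem 2 shows that no such bound carries over to the likelihood estimator based on (1) with $b=0$.

The boundary also affects maps far away from it. Let $\hat u_i(s,t)$ be the smoothed signal under $\hat\Pi$. For a disc $O$ with closure in $\Omega$, put

$$\mathrm{MSE}_O=\frac1m\sum_{i,t}\sum_{s\in\mathcal S_i\cap O}\{\hat u_i(s,t)-u_i(s,t)\}^2 .$$

**Theorem 3 (Interior Prediction).** *In the setting of Theorem 1, $a^2/m=O_P(\mathrm{MSE}_O)$ for every such disc.*

For $b=0$ the error is thus at least of order $m^{-1/3}$. By comparison, a moving average with window $m^{-1/4}$ has variance $O(m^{-1/2})$ and mean squared bias $O(m^{-1/2}\log m)$.

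The same phenomena occur under the standard Dirichlet construction.

**Theorem 4 (Dirichlet Conditions).** *Let $\Omega$ be convex. Suppose the mesh triangulates a polygon that contains $\Omega$ and whose boundary vertices lie at distance $b$ from $\Omega$. Let $\mathcal I$ be the interior vertices, and replace (1) by*

$$(4\pi\kappa^2)^{-1}K_\kappa[\mathcal I,\mathcal I]\,\tilde C[\mathcal I,\mathcal I]^{-1}K_\kappa[\mathcal I,\mathcal I].$$

*Then Theorems 1–3 hold with $\gamma(x)=3/\{(x+\sqrt2)^3+\sqrt2\}$ and with $3$ in place of $12$ in the table.*

## 3 Consequences for parameter estimation

We work with (1) under Assumptions 1–2. Both corollaries are proved in Appendix G.

### 3.1 Cross-Correlation

For independent replicates, $\mathcal F=\{0\}$, we have $\hat\Theta=\hat V\otimes I_T$ with $\hat V=\sum_j4\pi\hat\kappa_j^2\hat w_j\hat w_j'$. Let

$$\bar B=\frac1T\sum_{t=1}^T\int_{\partial\Omega}W^0z(s,t)z(s,t)'W^{0\prime}\,ds .$$

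**Corollary 1 (Four-Thirds and Two-Thirds Laws).** *If $\mathcal F=\{0\}$, then in probability*

$$m^{-1/3}\hat V\to(4\sqrt2\,\bar B)^{4/3}\quad\text{if }b\ll m^{-1/3},\qquad m^{1/3}b^2\,\hat V\to(192\,\bar B)^{2/3}\quad\text{in regime II}.$$

Long records do not remove the distortion, since $\bar B\to|\partial\Omega|W^0W^{0\prime}$ as $T\to\infty$. Take $p=q=2$, with a common range, equal signal-to-noise ratios and signal correlation $\rho$. As $m\to\infty$ and then $T\to\infty$, the correlation $\hat\rho$ of $\hat V$ satisfies

$$\operatorname{artanh}\hat\rho\to\tfrac43\operatorname{artanh}\rho\qquad\text{or}\qquad\operatorname{artanh}\hat\rho\to\tfrac23\operatorname{artanh}\rho$$

in the two cases. A true correlation of $0.5$ is reported as $0.62$ without a collar and as $0.35$ with an intermediate one.

### 3.2 Temporal Persistence

The autoregressive coefficient shows the same reversal. Put $g_f(\lambda)=|1-fe^{i\lambda}|^{-2}$ and

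$$\Phi_s(f)=2\log\int_0^\pi g_f^{1/2}\,d\lambda+\frac1s\log\int_0^\pi g_{f^0}\,g_f^{-s}\,d\lambda .$$

**Corollary 2.** *Let $p=q=1$, $\mathcal F=[-\bar f,\bar f]$ and $0<f^0<\bar f$. As $m\to\infty$ and then $T\to\infty$, the distance from $\hat f$ to the minimisers of $\Phi_s$ on $\mathcal F$ tends to zero in probability. Here $s=1/4$ if $b\ll m^{-1/3}$, and $s=1$ in regime II.*

*Every minimiser $f^\star$ satisfies $f^\star>f^0$ in the first case and $0<f^\star<f^0$ in the second. As $f^0\to0$, the ratio $f^\star/f^0$ tends to $4/3$ and $2/3$, respectively.*

### 3.3 Choice of the Collar

Retaining a fixed number of extra rings of vertices gives $b=O(h)$, so it leaves the four-thirds law unchanged. On the other hand, a collar as wide as the correlation range is unnecessary for consistency. Any width with $m^{-1/6}\ll b\ll1$ suffices, and it increases the rank only by a factor $1+O(b)$.

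## 4 Conclusion

When a latent Matérn field is tied to zero near the data, the likelihood selects the covariance that best accommodates that constraint. As the zeros move outwards, correlation is first overestimated, then underestimated, and finally recovered, with transitions at widths $m^{-1/3}$ and $m^{-1/6}$.

These statements are asymptotic. The regimes separate slowly, and we have not assessed them by simulation. We have assumed a known mean, a smooth boundary, smoothness one, and a mesh that remains fine across the edge of the retained set. Ranks below $m^{2/3}$ and the separate limits of $\hat\kappa$ and $\hat W$ remain open.

## Appendix

Appendix A fixes notation. Appendix B compares the mesh with a clamped plate. Appendices C and D evaluate the two parts of the likelihood, and Appendices E–G prove the stated results.

## A Notation and Sampling Inequalities

Constants $C$ do not depend on $m$ or $\Pi$. We write $\|\cdot\|_O$ for the $L^2(O)$ norm, and omit $O$ when it is the whole domain of the function. The Hessian is $\nabla^2$.

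Let $d$ be the signed distance to $\partial\Omega$, positive inside. For small $c$ of either sign, put $\Omega_c=\{d>-c\}$ and $\mathcal H_c=H_0^2(\Omega_c)$, with functions extended by zero. On $\mathcal H_c$ we have $\|\Delta\varphi\|=\|\nabla^2\varphi\|\asymp\|\varphi\|_{H^2}$.

Let $X=\operatorname{span}\{\psi_i:i\in\mathcal I\}$, $c_i=\tilde C_{ii}$ and $L=\tilde C^{-1}G$. The lumped norm $\|v\|_h^2=\sum_ic_iv_i^2$ satisfies $\|v\|\le\|v\|_h\le2\|v\|$. The quadratic form of $4\pi\kappa^2Q_\kappa$ on $X$ is

$$|v|_\kappa^2=\|(\kappa^2+L)v\|_h^2=\kappa^4\|v\|_h^2+2\kappa^2\|\nabla v\|^2+|v|_0^2. \tag{2}$$

In every regime $m^{1/4}\lesssim a\lesssim m^{1/3}$. Set $\epsilon=(h/a)^{1/2}$, so that

$$h/\epsilon\to0,\qquad a\epsilon\to0,\qquad(1+r/h)\epsilon^2=o(a^{-2}). \tag{3}$$

Let $\tau_i$ map each cell of Assumption 1 to its site. For an $\mathbb R^{pT}$-valued function, $\mathcal T$ composes component $(i,t)$ with $\tau_i$.

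Suppose $e$ is $H^2$ on each element of a quasi-uniform triangulation or square grid of size $\delta$. On an element $E$, Sobolev's inequality gives $\sup_E|e|\le C(\delta^{-1}\|e\|_E+\delta\|\nabla^2e\|_E)$, while $|\tau_i^{-1}E|\le C(\delta+r)^2$. With elementwise derivatives, therefore,

$$\|e\circ\tau_i\|_\Omega\le C(1+r/\delta)\big(\|e\|+\delta^2\|\nabla^2e\|\big). \tag{4}$$

Next, extend $\varphi\in H^2(\Omega)$ to the plane, and tile the plane by squares of side $r$. On a tripled square $E$, the oscillation of $\varphi$ is at most $C(\|\nabla\varphi\|_E+r\|\nabla^2\varphi\|_E)$. Summing and interpolating the $H^1$ norm gives

$$\|\mathcal T\varphi-\varphi\|_\Omega\le Cr\|\varphi\|_\Omega^{1/2}\|\varphi\|_{H^2}^{1/2}+Cr^2\|\varphi\|_{H^2}\le o(1)\big(\|\varphi\|_\Omega+a^{-2}\|\varphi\|_{H^2}\big). \tag{5}$$

Suppose $\|\varphi\|_{H^2}=O(a^3)$ and one of $\|\varphi\|_\Omega$, $\|\mathcal T\varphi\|_\Omega$ is $O(\sqrt m)$. By (5) both are, and since $rm^{1/4}a^{1/2}\to0$,

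$$\|\mathcal T\varphi-\varphi\|_\Omega=o(a). \tag{6}$$

Finally, $u$ is almost surely Hölder continuous of order $3/4$, so

$$\sqrt m\,\|\mathcal Tu-u\|_\Omega=o(a). \tag{7}$$

## B From the Mesh to the Plate

The following quantitative comparison is in the spirit of Eymard et al. (2011). It holds for any $\epsilon\ge h$ tending to zero.

**Lemma 1.** *(i) There is a linear map $S:X\to\mathcal H_{b+3\epsilon}$ with*

$$\|\Delta Sv\|\le(1+Ch/\epsilon)|v|_0,\qquad\|(v-Sv)\circ\tau_i\|_\Omega\le C(1+r/h)\epsilon^2|v|_0 .$$

*(ii) Let $O\subset\overline\Omega_{b-3\epsilon}$ be compact. There is a linear map $P$ from the $H^2$ functions supported in $O$ into $X$, such that $P\varphi$ is supported within $4\epsilon$ of $O$ and*

$$|P\varphi|_0\le(1+Ch/\epsilon)\|\Delta\varphi\|,\qquad\|P\varphi-\varphi\|+\|(P\varphi-\varphi)\circ\tau_i\|_\Omega\le C(1+r/h)h^2\|\Delta\varphi\| .$$

*Proof.* On the convex polygon $\Omega^*$, every $z\in H^2\cap H_0^1$ satisfies $\|z\|_{H^2}\le C\|\Delta z\|$. Its Dirichlet Ritz projection $z_h$ satisfies $\|z-z_h\|+h\|\nabla(z-z_h)\|\le Ch^2\|\Delta z\|$ (Grisvard, 1985; Thomée, 2006).

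(i) Regard $g=Lv$ as a piecewise linear function, so that $\|g\|\le|v|_0$. Solve $-\Delta z=g$ in $H_0^1(\Omega^*)$. For a piecewise linear $\phi\in H_0^1(\Omega^*)$,

$$\langle\nabla(v-z_h),\nabla\phi\rangle=\sum_ic_ig_i\phi_i-\int g\phi .$$

The vertex rule integrates $g$ exactly on each triangle. Subtracting the mean of $\phi$ there bounds the right side by $Ch\|g\|\|\nabla\phi\|$. Hence $e=v-z$ satisfies $\|\nabla e\|\le Ch|v|_0$.

Let $Sv$ be the convolution of $v$ with a smooth radial probability density of radius $\epsilon$. Treating $z$ and $e$ separately on $\Omega_{b+3\epsilon}$ gives

$$\|\Delta Sv\|\le\|g\|+C\epsilon^{-1}\|\nabla e\|,\qquad\|v-Sv\|\le C\epsilon^2\|g\|+C\epsilon\|\nabla e\|. \tag{8}$$

Now apply (4).

(ii) Let $w$ be the Ritz projection of $\varphi$. At interior vertices $(Lw)_i=-c_i^{-1}\int\psi_i\Delta\varphi$. By Cauchy–Schwarz, $\sum_ic_i(Lw)_i^2\le\|\Delta\varphi\|^2$ over these vertices.

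Choose $0\le\chi\le1$ with Lipschitz constant $1/\epsilon$, equal to one within $2\epsilon$ of $O$ and to zero beyond $3\epsilon$. Let $P\varphi$ have nodal values $\chi_jw_j$. Then

$$(LP\varphi)_i=\chi_i(Lw)_i+c_i^{-1}\sum_jG_{ij}(\chi_j-\chi_i)w_j .$$

If $\chi<1$ at vertex $j$ or at a neighbour, then $\varphi$ vanishes on the support of $\psi_j$. Over all such $j$,

$$\sum_jc_jw_j^2\le C\|w-\varphi\|^2\le Ch^4\|\Delta\varphi\|^2 .$$

This bounds $\|P\varphi-w\|$. Since $c_i^{-1}|G_{ij}(\chi_j-\chi_i)|\le C/(h\epsilon)$, it also bounds the lumped norm of the last term of $LP\varphi$ by $C(h/\epsilon)\|\Delta\varphi\|$. Apply (4) again. $\square$

## C Decomposition of the Likelihood

Identify data vectors isometrically with step functions in $L^2(\Omega)^{pT}$ through $y\mapsto\sqrt m\,\mathcal Ty$. The data become $Y=U+\zeta$, where $U=\sqrt m\,\mathcal Tu$ and $\zeta$ is standard Gaussian in the space of step functions. Put

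$$A_j=(4\pi m)^{1/2}\kappa_jw_j\otimes\Gamma(f_j)^{1/2},\qquad A=[A_1,\dots,A_q],\qquad\text{so that }AA'=m\Theta .$$

Give $X^{qT}$ the norm $|\xi|^2=\sum_j|\xi_j|_{\kappa_j}^2$, where $\xi_j\in X^T$, and let $J\xi=\mathcal TA\xi$. The fitted covariance is $\Sigma=\Lambda+JJ^*$, where $\Lambda$ is diagonal with entries $\sigma_i^2$.

With $\vartheta(x)=\log x+1/x-1\ge0$, define

$$D=\operatorname{tr}\vartheta(\Sigma),\qquad E=\langle U,\Sigma^{-1}U\rangle=\min_\xi\big\{\|\Lambda^{-1/2}(U-J\xi)\|^2+|\xi|^2\big\}. \tag{9}$$

The estimator minimises $F=\log\det\Sigma+\langle Y,\Sigma^{-1}Y\rangle-\|\zeta\|^2$. For a fixed disc $O$, let $1_O$ keep the coordinates whose sites lie in $O$.

**Lemma 2.** *With probability tending to one, simultaneously for all $\Pi$,*

$$|F-D-E|\le\frac{D+E}{\log m}+C\log^2m,$$

$$\|1_O(JJ^*\Sigma^{-1}Y-U)\|^2\ge\tfrac12\|1_OJJ^*\Sigma^{-1}\|_{\mathrm{HS}}^2-C\log m .$$

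*Proof.* Condition on $u$ and put $N=\Sigma^{-1}-I$. Then

$$F-D-E=\langle\zeta,N\zeta\rangle-\operatorname{tr}N+2\langle\zeta,\Sigma^{-1}U\rangle .$$

Since $\Sigma\succeq\sigma_-^2I$, we have $\|N\|\le C$, $\|N\|_{\mathrm{HS}}^2\le CD$ and $\|\Sigma^{-1}U\|^2\le CE$. For symmetric $N$, the inequality of Laurent and Massart (2000) gives

$$|\langle\zeta,N\zeta\rangle-\operatorname{tr}N|\le C\big(\|N\|_{\mathrm{HS}}\sqrt x+\|N\|x\big)$$

outside probability $4e^{-x}$. Take $x=K\log m$ and use the Gaussian tail for the linear term. This proves the first claim at a fixed $\Pi$ outside probability $O(m^{-K})$, for any fixed $K$.

For the second claim, Anderson's inequality reduces the lower tail to the case $U=0$. Apply the same bound to $N=H^*H$, where $H=1_OJJ^*\Sigma^{-1}$. Here $\|H\|\le C$, so $\|N\|_{\mathrm{HS}}^2\le C\operatorname{tr}N$.

Lemma 1 gives $\|v\circ\tau_i\|_\Omega\le C|v|_0$, and (2) gives $0\le\partial_\kappa|v|_\kappa^2\le4|v|_\kappa^2/\kappa$. Thus $\Sigma$ is Lipschitz in $\Pi$ with a constant polynomial in $m$. So are all the quantities in the lemma on the event $\|U\|+\|\zeta\|\le m$, whose probability tends to one. A union bound over a net of polynomial size completes the proof. $\square$

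**Lemma 3.** *Consider any sequence of parameters.*

*(i) If $D=O(a^2)$, then $\|A_j\|=O(a^2+\kappa_j^2)$ for each $j$.*

*(ii) Suppose $\max_j\kappa_j=o(a)$ and $a^{-4}AA'\to M$. If $\Lambda=I$, then $D/a^2\to\frac18\operatorname{tr}M^{1/2}$. If instead $D=O(a^2)$, then $\Lambda\to I$ and $\liminf D/a^2\ge\frac18\operatorname{tr}M^{1/2}$.*

*Proof.* We use Weyl's law for the clamped plate (Agmon, 1965). For a smooth bounded domain $O$, the embedding of $(H_0^2(O),\|\Delta\cdot\|)$ in $L^2(O)$ has $(1+o(1))|O|/(4\pi s)$ singular values above $s$, as $s\to0$.

(i) Fix a closed disc in $\Omega$ and $K>0$. There is a space of dimension $\lceil Ka^2\rceil$ of functions supported in the disc with $\|\Delta\varphi\|\le CKa^2\|\varphi\|$. For large $m$, Lemma 1, (3) and (5) give

$$\|(P\varphi)\circ\tau_i\|_\Omega\ge\|\varphi\|/2,\qquad|P\varphi|_\kappa\le C(Ka^2+\kappa^2)\|\varphi\| .$$

Place $P\varphi$ in the coordinate of $\xi_j$ that multiplies an entry of $A_j$ of largest modulus. This gives a space of dimension at least $Ka^2$ on which

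$$\|J\xi\|\ge\frac{\|A_j\|}{C(Ka^2+\kappa_j^2)}\,|\xi|, \tag{10}$$

with $C$ independent of $K$. If (i) failed, then along a subsequence $\Sigma$ would eventually have $Ka^2$ eigenvalues above $2$, for every $K$. This contradicts $D=O(a^2)$.

(ii) Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $JJ^*$, continued by zeros. Fix $s>0$ and a small $c$. By Weyl's law and the singular value decomposition of $A$, the map $\varphi\mapsto A\varphi$ from $\mathcal H_c^{qT}$ to $L^2(\Omega_c)^{pT}$ has

$$a^2\Big\{\frac{|\Omega_c|\operatorname{tr}M^{1/2}}{4\pi s}+o(1)\Big\}$$

singular values above $s$. For $c>0$, Lemma 1, (3) and (5) give

$$\|J\xi\|\le(1+o(1))\|AS\xi\|+o(1)|\xi|,\qquad\|\Delta S\xi\|\le(1+o(1))|\xi| .$$

For $c<0$, restrict the values of $\varphi$ to those right singular directions of $a^{-2}A$ whose singular values have positive limits. Then $\|\varphi\|\le Ca^{-2}\|A\varphi\|$, and

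$$\|JP\varphi\|\ge(1-o(1))\|A\varphi\|-o(1)\|\Delta\varphi\|,\qquad|P\varphi|\le(1+o(1))\|\Delta\varphi\|+o(1)\|A\varphi\| .$$

The min–max principle, followed by $c\to0$ from each side, yields

$$\lambda_{\lceil xa^2\rceil}\to\Big(\frac{\operatorname{tr}M^{1/2}}{4\pi x}\Big)^2,\qquad x>0. \tag{11}$$

For a dominating bound, apply Lemma 1(i) with $\epsilon=h$. Project an $H^2$ extension of $S\xi|_\Omega$ onto the functions that are affine on each square of a grid of side $\delta$. By (4), this approximates $J$ by a map of rank $O(\delta^{-2})$ with error $Ca^2(\delta^2+r\delta+h^2+rh)$. Since $J$ has rank $O(h^{-2})$ and norm $O(a^2)$, it follows that $\lambda_k^{1/2}\le Ca^2(k^{-1}+rk^{-1/2})$. Hence $\lambda_{\lceil xa^2\rceil}\le C(x^{-2}+x^{-1})$.

Now $\vartheta(1+\lambda)\le\min\{\lambda^2,\log(1+\lambda)\}$, and $\int_0^\infty\vartheta(1+x^{-2})\,dx=\pi/2$. When $\Lambda=I$, dominated convergence gives

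$$\frac D{a^2}=\int_0^\infty\vartheta\big(1+\lambda_{\lceil xa^2\rceil}\big)\,dx\to\frac{\operatorname{tr}M^{1/2}}{4\pi}\cdot\frac\pi2 .$$

Suppose instead that $D=O(a^2)$, and that $|\sigma_i^2-1|\ge\eta>0$ along a subsequence. By (11), $JJ^*$ is within $\eta/2$ of a symmetric operator of rank $O(a^2)$. Then at least $m-O(a^2)$ eigenvalues of $\Sigma$ differ from one by $\eta/2$ or more. This forces $D\gtrsim m$, a contradiction. Hence $\Lambda\to I$, the eigenvalues of $\Sigma$ are $1+\lambda_k+o(1)$, and Fatou's lemma gives the lower bound. $\square$

## D Boundary Effects

For $\mu>0$, define symmetric random matrices $Z_m^\pm(\mu)$ by

$$x'Z_m^\pm(\mu)x=\frac m{a^2}\inf_{\varphi\in\mathcal H_{b\pm3\epsilon}}\Big\{\|x'u-\varphi\|_\Omega^2+\frac{\|\Delta\varphi\|^2}{\mu a^4}\Big\}. \tag{12}$$

For $\mu=0$, allow only $\varphi=0$. These matrices decrease in $\mu$. In regimes I, II and III, respectively, let $Z(\mu)$ equal

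$$\mu^{-1/4}\gamma(c\mu^{1/4})B,\qquad\frac{12}\mu B,\qquad\frac{12}{c^3\mu}B+\frac{\Theta^0}{8\sqrt\mu}.$$

**Lemma 4.** *For each $\mu>0$, $Z_m^\pm(\mu)\to Z(\mu)$ in probability.*

*Proof.* Fix $x$, and let $\mathcal E$ be the infimum in (12). Put

$$g=x'u,\qquad\theta=x'\Theta^0x,\qquad\beta=x'Bx,\qquad\delta=(\mu a^4)^{-1/4},\qquad b'=b\pm3\epsilon .$$

By polarisation, it suffices to show that

$$\mathcal E=\delta\{\gamma(z_0)\beta+o_P(1)\}\quad\text{in regime I, where }z_0=\lim b'/\delta=c\mu^{1/4}, \tag{13}$$

$$\mathcal E=\theta\delta^2/8+12\beta\delta^4b^{-3}+o_P(\delta^2+\delta^4b^{-3})\quad\text{in regimes II and III}. \tag{14}$$

*Step 1: smoothing the signal.* The spectral density $s_g$ of $g$ is $O((1+|\omega|)^{-4})$, and $|\omega|^4s_g(\omega)\to\theta$. The stationary field $g_*=(1+\delta^4\Delta^2)^{-1}g$ therefore satisfies

$$\mathbb E(g-g_*)^2\le C\delta^2,\qquad\mathbb E|\nabla g_*|^2\le C\log m,\qquad\mathbb E|\nabla^kg_*|^2\le C\delta^{2-2k}\quad(k=2,3,4). \tag{15}$$

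Put $e_*=(g-g_*)^2+\delta^4|\nabla^2g_*|^2$. Then

$$\mathbb Ee_*=\int\frac{\delta^4|\omega|^4s_g(\omega)}{1+\delta^4|\omega|^4}\,\frac{d\omega}{(2\pi)^2}=\delta^2\{\theta/8+o(1)\}.$$

Each Gaussian field squared in $e_*$ has spectral density at most $C\min(\delta^4,|\omega|^{-4})$. By Plancherel's theorem, its squared covariance has integral $O(\delta^6)$. For bounded $\chi$, the variance of $\int_\Omega\chi e_*$ is thus $O(\delta^6)$, and

$$\int_\Omega\chi e_*=\delta^2\Big\{\frac\theta8\int_\Omega\chi+o_P(1)\Big\}. \tag{16}$$

The same holds with $\Delta g_*$ in place of $\nabla^2g_*$.

*Step 2: the normal profile.* Consider minimising

$$\int_0^\infty(1-V)^2+\int_{-z}^\infty(V'')^2\qquad\text{subject to }V(-z)=V'(-z)=0 .$$

Put $v=(V(0),V'(0))'$ and $e_1=(1,0)'$. On $[-z,0]$ the optimal profile is a cubic, with cost $v'\Upsilon_z^{-1}v$. For $w=1-V$, integration by parts gives

$$\int_0^\infty\{w^2+(w'')^2\}=\int_0^\infty(w''+\sqrt2w'+w)^2+(e_1-v)'\Xi(e_1-v).$$

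The two matrices are

$$\Upsilon_z=\begin{pmatrix}z^3/3&z^2/2\\z^2/2&z\end{pmatrix},\qquad\Xi=\begin{pmatrix}\sqrt2&1\\1&\sqrt2\end{pmatrix}.$$

All solutions of $w''+\sqrt2w'+w=0$ decay, so the integral on the right can be made zero. Minimising over $v$ gives

$$e_1'(\Upsilon_z+\Xi^{-1})^{-1}e_1=\gamma(z).$$

If the integrals stop at $K<\infty$, then $\Xi$ is replaced by a positive definite matrix $\Xi_K$. The resulting minimum $\gamma_K(z)$ is continuous in $z\ge0$. Local weak compactness in $H^2$ and lower semicontinuity give $\Xi_K\uparrow\Xi$, and hence $\gamma_K\to\gamma$.

*Step 3: upper bounds.* Take $\varphi=g_*V(d/\ell)$, where $\ell\to0$ and $V$ is fixed, has bounded second derivative, and passes from zero to one over a bounded interval. Then

$$\Delta\varphi=V\Delta g_*+\ell^{-2}V''g_*+\ell^{-1}V'(2\nabla d\cdot\nabla g_*+g_*\Delta d).$$

By (15), the last term has squared norm $O_P(\ell^{-1}\log m)=o_P(\ell^{-3}+\delta^{-2})$. For bounded $k$ with compact support, normal coordinates and mean-square continuity give

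$$\int k(d/\ell)\,g_*^2=\ell\Big\{\beta\int k+o_P(1)\Big\}.$$

In regime I, take $\ell=\delta$. Shifting, truncating and mollifying the optimal profile gives a smooth $V$ that vanishes near $(-\infty,-z_0]$ and has cost arbitrarily close to $\gamma(z_0)$. The terms $g-g_*$ and $\delta^2V\Delta g_*$ have squared norm $O_P(\delta^2)$. This proves the upper bound in (13).

In regimes II and III, $b'/b\to1$. Take $\ell=b'$, and let $V$ be the cubic on $[-1,0]$ joining zero to one with zero end slopes, so that $\int(V'')^2=12$. Inside $\Omega$ we have $\varphi=g_*$, and (16) applies. In the collar, $\delta^2V\Delta g_*$ has squared norm $O_P(b\delta^2)$. This proves the upper bound in (14).

*Step 4: lower bound in regime I.* Use $\|\Delta\varphi\|^2\ge\|\nabla^2\varphi\|^2$, and keep only the strip $d<K\delta$ and the second normal derivative. The Jacobian of normal coordinates tends to one. On each normal segment, $g$ differs from its boundary value by a uniform $o(1)$. Applying Step 2 on almost every segment gives

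$$\mathcal E\ge\delta\{\gamma_K(z_0)\beta-o(1)\}.$$

Letting $K\to\infty$ proves (13).

*Step 5: the interior in regimes II and III.* Let $\chi\in C_c^\infty(\Omega)$, and put $\phi=\chi g_*$ and $\rho=\delta^4\Delta^2\phi$. Completing squares gives

$$\|g-\varphi\|_\Omega^2+\delta^4\|\nabla^2\varphi\|_\Omega^2\ge2\langle g-\varphi,\rho\rangle-\|\rho\|^2+2\delta^4\langle\nabla^2\varphi,\nabla^2\phi\rangle-\delta^4\|\nabla^2\phi\|^2 .$$

By integration by parts, the right side does not depend on $\varphi$, so we may evaluate it at $\varphi=g_*$. By (15),

$$\|\rho-\chi(g-g_*)\|+\delta^2\|\nabla^2\phi-\chi\nabla^2g_*\|=o_P(\delta).$$

The right side therefore equals $\int(2\chi-\chi^2)e_*+o_P(\delta^2)$. Using (16) and letting $\chi\uparrow1$, the interior contributes at least $\delta^2\{\theta/8-o_P(1)\}$.

*Step 6: the collar in regimes II and III.* If $m^{1/6}b\to\infty$, the collar term in (14) is negligible and we are done. Otherwise $m\asymp a^6b^3$ and $ab\to\infty$.

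Let $\varphi$ be the minimiser and $e=\varphi-g_*$. Step 3 and (15) give $\|e\|_\Omega^2+\delta^4\|\nabla^2e\|_\Omega^2=O_P(a^2/m)$. The scaled trace inequality

$$\|e\|_{\partial\Omega}^2+\delta^2\|\nabla e\|_{\partial\Omega}^2\le C\delta^{-1}\big(\|e\|_\Omega^2+\delta^4\|\nabla^2e\|_\Omega^2\big)$$

then yields

$$\|e\|_{\partial\Omega}^2+b^2\|\nabla e\|_{\partial\Omega}^2=O_P(a^5b^2/m)=O_P\big((ab)^{-1}\big).$$

Together with (15) and $b^2\log m\to0$, this shows that $\varphi\to g$ and $b\nabla\varphi\to0$ in $L^2(\partial\Omega)$, in probability. On each normal segment of the collar, Step 2 gives

$$\int_{-b'}^0(\varphi'')^2\ge12(b')^{-3}\{\varphi(0)-b'\varphi'(0)/2\}^2. \tag{17}$$

The collar thus contributes at least $\delta^4b^{-3}\{12\beta-o_P(1)\}$. Adding Step 5 proves (14). $\square$

## E Proofs of Theorems 1–3

### E.1 Proof of Theorem 1

The field $u$ takes values in the range of $\Theta^0$, which has dimension $qT$. Its values at $qT$ distinct boundary points are jointly non-degenerate Gaussian vectors in that space, so they span it almost surely. By continuity, both $B$ and $\int_\Omega uu'$ have this range. On a sublevel set of $\mathcal L$, the non-zero eigenvalues of $M$ are therefore bounded above and away from zero. Hence $\mathcal M$ is non-empty and compact.

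Every subsequence has a further subsequence along which, almost surely, Lemma 2 holds eventually and Lemma 4 holds for all rational $\mu$. By monotonicity and continuity of the limit, $Z_m^\pm\to Z$ locally uniformly on $(0,\infty)$. Fix such a subsequence and outcome. It suffices to prove convergence for this outcome.

If $(\mu_k,x_k)$ are the orthonormal eigenpairs of $a^{-4}AA'$, the singular value decomposition gives

$$\min_{\varphi\in\mathcal H_{b\pm3\epsilon}^{qT}}\big\{\|\sqrt m\,u-A\varphi\|_\Omega^2+\|\Delta\varphi\|^2\big\}=a^2\sum_kx_k'Z_m^\pm(\mu_k)x_k. \tag{18}$$

*Upper bound.* Given $M\in\mathcal C^0$, take $\Lambda=I$ and $\kappa=\kappa^0$, and choose $W,f$ so that $m\Theta=a^4M$. This is admissible for large $m$, because $\|W\|=O(m^{1/6})$. Null vectors of $M$ annihilate $u$, so (18) equals $a^2\{\mathcal B(M)+o(1)\}$.

Let $\varphi$ attain (18) with the minus sign. Its values are orthogonal to $\ker A$, and $\|\Delta\varphi\|=O(a)$ and $\|A\varphi\|_\Omega=O(\sqrt m)$. Hence $\|\varphi\|_\Omega=O(\sqrt m/a^2)=O(1)$. Its norm outside $\Omega$ is at most $Cb^{1/2}\|\varphi\|_\infty=o(a)$. By Lemma 1, (3), (6) and (7),

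$$|P\varphi|\le\|\Delta\varphi\|+o(a),\qquad\|U-JP\varphi\|\le\|\sqrt m\,u-A\varphi\|_\Omega+o(a).$$

So (9) gives $E\le a^2\{\mathcal B(M)+o(1)\}$. Since $\hat\Pi$ minimises $F$, Lemmas 2 and 3 imply

$$\limsup a^{-2}(D+E)(\hat\Pi)\le\min\mathcal L. \tag{19}$$

*Compactness.* From now on all quantities are evaluated at $\hat\Pi$. Let $\xi$ attain (9), so that $|\xi|+\|U-J\xi\|=O(a)$. Pass to a subsequence on which each $\kappa_j/a$ either tends to zero or stays away from zero. Call $j$ regular in the first case.

For regular $j$, Lemma 3(i) gives $\|A_j\|=O(a^2)$. For any other $j$ it gives $\|A_j\|=O(\kappa_j^2)$, and then (2) and (4) yield

$$\|\mathcal TA_j\xi_j\|=O\big((1+r/h)\kappa_j^2\|\xi_j\|\big)=O(a\log m)=o(\sqrt m).$$

Put $\phi=\sum_{j\text{ regular}}A_jS\xi_j$. Then $\|\phi\|_{H^2}=O(a^3)$ and $\|\mathcal T\phi-U\|=o(\sqrt m)$. By (6) and (7), $\phi/\sqrt m\to u$ in $L^2(\Omega)$.

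If some $j$ were not regular, the Gram matrix of $\phi$ would have rank at most $(q-1)T$. This contradicts $\operatorname{rank}\int_\Omega uu'=qT$. Hence $\max_j\kappa_j=o(a)$ and $\|A\|=O(a^2)$.

*Lower bound.* Let $M\in\mathcal C$ be a limit point of $a^{-4}AA'=ma^{-4}\hat\Theta$. Pass to a subsequence on which the eigenpairs converge too. Lemma 3 gives $\Lambda\to I$ and $\liminf D/a^2\ge\frac18\operatorname{tr}M^{1/2}$. Inserting $S\xi$ in (18), and using Lemma 1, (3), (6) and (7), gives

$$E/a^2\ge\sum_kx_k'Z_m^+(\mu_k)x_k-o(1).$$

Suppose $\mu_k\to0$ and $x_k\to x$. Monotonicity and (19) bound $x'Z(\mu)x$ uniformly in $\mu>0$, which forces $x\in\ker\Theta^0$. Thus $\ker M\subset\ker\Theta^0$. Since $\operatorname{rank}M\le qT$, we get $M\in\mathcal C^0$.

The remaining terms give $\liminf E/a^2\ge\mathcal B(M)$. By (19), $M\in\mathcal M$. $\square$

### E.2 Proof of Theorem 2

Every subsequence has a further subsequence in one of the three regimes. There $\|\hat\Theta\|$ has exact order $a^4/m$, because $\mathcal M$ is compact and excludes zero. This is the stated order, and it diverges in regimes I and II.

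In regime III with $c<\infty$, the derivative of $s\mapsto\mathcal L(s\Theta^0)$ at $s=1$ is $-12c^{-3}\operatorname{tr}\{B(\Theta^0)^{-1}\}<0$. So $\Theta^0$ is almost surely at positive distance from $\mathcal M$.

If $c=\infty$, then

$$8\{\mathcal L(M)-\mathcal L(\Theta^0)\}=\|M^{1/4}-M^{-1/4}(\Theta^0)^{1/2}\|_{\mathrm{HS}}^2,$$

and hence $\mathcal M=\{\Theta^0\}$. $\square$

### E.3 Proof of Theorem 3

Keep the subsequence and outcome of Section E.1. There $\liminf a^{-2}\max_j\|A_j\|>0$, $\max_j\kappa_j=o(a)$ and $\Lambda\to I$.

Apply (10) with a closed disc inside $O$ and a sufficiently small $K$. This gives a space of vectors $y=J\xi$, of dimension at least $Ka^2$, with $1_Oy=y$ and $\|y\|^2\ge2|\xi|^2$. The identity (9), applied to $y$, gives $\langle y,\Sigma^{-1}y\rangle\le\|y\|^2/2$. Since $JJ^*\Sigma^{-1}=I-\Lambda\Sigma^{-1}$, eventually

$$\langle y,1_OJJ^*\Sigma^{-1}y\rangle\ge\|y\|^2/3 .$$

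Therefore $\|1_OJJ^*\Sigma^{-1}\|_{\mathrm{HS}}^2\ge Ka^2/9$. Lemma 2 now gives $\liminf ma^{-2}\mathrm{MSE}_O>0$. This holds almost surely along a further subsequence of any subsequence, so $a^2/(m\,\mathrm{MSE}_O)$ is tight. $\square$

## F Proof of Theorem 4

Take $L=\tilde C[\mathcal I,\mathcal I]^{-1}G[\mathcal I,\mathcal I]$, so that (2) still holds. Replace both spaces $\mathcal H_{b\pm3\epsilon}$ by $\mathcal H=H^2(\Omega_b)\cap H_0^1(\Omega_b)$, with derivatives taken in $\Omega_b$.

Since $\Omega_b$ is smooth and convex, $\|\nabla^2\varphi\|\le\|\Delta\varphi\|$ on $\mathcal H$ (Grisvard, 1985, Section 3.1). The Ritz estimates of Appendix B hold for the inscribed mesh (Thomée, 2006, Chapter 1), uniformly for small $b$. Three lemmas need changes.

*Lemma 1.* On $\mathcal H$, let $P$ be the Ritz projection, which is the construction in (ii) with $\chi=1$. For fixed compact subsets of $\Omega$, keep the original construction. In (i), solve for $z$ on $\Omega_b$ and put $S=(1-\epsilon^2\Delta)^{-1}$ with Dirichlet conditions. The spectral theorem gives (8).

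*Lemma 3.* Only the upper count changes. The singular values of the embedding $\mathcal H\to L^2(\Omega_b)$ are the reciprocal Dirichlet eigenvalues of $\Omega_b$. They are bounded by those of $\Omega_c$ for $c>b$. Weyl's law for the Laplacian gives the same count $(1+o(1))|\Omega_c|/(4\pi s)$.

*Lemma 4.* The profile now satisfies only $V(-z)=0$. Its least cost on $[-z,0]$ is $3z^{-3}\{V(0)-zV'(0)\}^2$. The minimum in Step 2 becomes

$$\big\{z^3/3+(1,-z)\,\Xi^{-1}(1,-z)'\big\}^{-1}=\frac3{(z+\sqrt2)^3+\sqrt2},$$

and its version with $\Xi_K$ is again continuous in $z\ge0$.

In Step 3 for regime I, take a smooth near-optimal profile on $[-z_0,\infty)$ that equals one for large arguments. Translate it by $o(1)$ so that it vanishes at $-b/\delta$. In regimes II and III, use the cubic with $V(-1)=V''(-1)=V'(0)=0$ and $V(0)=1$, whose cost is $3$.

Steps 4–6 use only $\|\Delta\varphi\|\ge\|\nabla^2\varphi\|$. The right side of (17) becomes $3b^{-3}\{\varphi(0)-b\varphi'(0)\}^2$.

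Lemma 2 and Appendix E then apply unchanged, with the new constants. $\square$

## G Proofs of the Corollaries

*Proof of Corollary 1.* Here $M=V\otimes I_T$, where $V$ is any positive definite matrix on the range of $W^0$. For $b\ll m^{-1/3}$, put $N=V^{-1/4}$. Then

$$\mathcal L/T=\tfrac18\operatorname{tr}N^{-2}+\sqrt2\operatorname{tr}(\bar BN).$$

A minimiser exists, and the only critical point is $N^{-3}=4\sqrt2\bar B$. In regime II, $N=V^{-1}$ gives $\frac18\operatorname{tr}N^{-1/2}+12\operatorname{tr}(\bar BN)$, whose only critical point is $N^{-3/2}=192\bar B$. $\square$

*Proof of Corollary 2.* Write $M=\theta\Gamma(f)$. For $T\ge2$, $f$ is a continuous function of $M$. After minimising $\mathcal L$ over $\theta$, it remains to minimise

$$2\log\{T^{-1}\operatorname{tr}\Gamma(f)^{1/2}\}+s^{-1}\log\{T^{-1}\operatorname{tr}(B\Gamma(f)^{-s})\}.$$

We have $\mathbb EB\propto\Gamma(f^0)$, and $\operatorname{tr}(B\Gamma(f)^{-s})$ has standard deviation $O(\sqrt T)$ by Minkowski's inequality. Normalised traces of products of powers of these Toeplitz matrices converge to the averages of the corresponding products of symbols (Gray, 2006). The criterion therefore converges in probability to $\Phi_s$ plus a constant. The convergence is uniform on $\mathcal F$, because the matrix powers are Lipschitz in $f$ uniformly in $T$, and $\operatorname{tr}B=O_P(T)$.

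Let $\mathbb E_1$ and $\mathbb E_2$ denote averages under the densities proportional to $g_f^{1/2}$ and $g_{f^0}g_f^{-s}$. Then

$$\Phi_s'(f)=(\mathbb E_1-\mathbb E_2)\,\partial_f\log g_f .$$

The function $\partial_f\log g_f$ is strictly increasing in $x=\cos\lambda$. The logarithm of the ratio of the second density to the first has $x$-derivative

$$k(f^0,x)-(s+\tfrac12)k(f,x),\qquad k(f,x)=\frac{2f}{1+f^2-2fx}. \tag{20}$$

By Chebyshev's association inequality, $\Phi_s'(f)<0$ if (20) is positive for all $x$, and $\Phi_s'(f)>0$ if it is negative for all $x$.

Now $k$ increases in $f$ and has the sign of $f$. For $s=1/4$, (20) is positive whenever $f\le f^0$. For $s=1$, it is positive for $f\le0$ and negative for $f\ge f^0$. This locates the minimisers.

For small $f^0$ we also have $\Phi_s'(\bar f)>0$. Each minimiser $f^\star$ is then stationary, so (20) vanishes for some $x$. For $f>0$ we have $k(f,x)\ge f/2$, which gives $f^\star=O(f^0)$. Since $k(f,x)=2f\{1+O(f)\}$, it follows that $f^\star/f^0\to(s+\frac12)^{-1}$. $\square$
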